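# When Do Class-Priors Save Samples in Single-Positive Multi-Label Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training example reveals one of its positive labels. Class-priors have been proposed as extra supervision, but it is not known how far a learner who has them can outperform the best learner who does not. We determine this for sigmoid classifiers with linear logits, rare classes, and a uniformly chosen observed label. For $c$ classes with priors $\pi_1,\dots,\pi_c$, knowing the priors divides the large-sample minimax error by a factor of order

$$1+\frac{\sum_j\pi_j}{c\sum_j\pi_j^3}.$$

With balanced classes and a bounded average number of positive labels, the sample complexity falls from $\Theta(c^2/\varepsilon)$ to $\Theta(c/\varepsilon)$. The gain is largest when the priors are equal. It disappears once instances carry about $\sqrt c$ labels. It cannot be obtained from the expected number of positive labels, or from priors estimated on the single-positive sample. We also determine how accurate the priors must be to help.

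## 1 Introduction

Multi-label learning predicts the set of labels relevant to an instance. Because complete annotation is costly, SPMLL keeps one positive label per example. In the standard benchmarks this label is chosen uniformly among the positives [1].

Several methods compensate with aggregate information. Cole et al. [1] constrain the expected number of positive labels. Liu et al. [2] argue that one number is too coarse, since class-priors differ. Their method CRISP estimates every prior and aligns the classifier's mean outputs with the estimates.

Their error bound takes the priors as given, and it treats the examples annotated with class $j$ as draws from $p(x\mid y_j=1)$, which uniform annotation does not ensure. It makes no comparison with learners that lack the priors. We therefore ask: **how many samples are the class-priors worth, and which priors are worth most?**

A parameter count suggests that they are worth a constant factor, since they only fix $c$ intercepts. In fact they can be worth a factor of order $c$. The observed label follows almost a softmax of the logits, so it says very little about a shift common to all logits. The priors measure this shift directly. Our contributions are as follows.

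- **Rates.** We prove minimax bounds for priors of any accuracy, from exact to absent. They match for $n\ge c^2$ examples, provided each class is expected to appear. To our knowledge, this is the first sharp comparison of SPMLL with and without class-priors.
- **Method.** Softmax regression, followed by fitting one common shift to the priors, attains the optimal rate with exact priors over a wide range of sample sizes.
- **Explanation.** Per-class priors provably beat their sum, as [2] proposed. The cause is not imbalance, which reduces their value.

## 2 Related Work

Theoretical work on SPMLL includes risk estimators built on recovered soft labels [3] or on class-priors [2]. The latter adapts the top-bin estimator of Garg et al. [4]. Cohen et al. [5] obtain optimal realizable sample complexity for finite hypothesis classes when the label set is a deterministic function of the instance. Hanneke et al. [6] study the task of predicting any one correct label. These results do not compare learners with and without priors.

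The closest antecedents concern presence-only data. There, prevalence is identified only through the assumed form of the link, and outside knowledge of it is recommended [7, 8, 9]. Zheng and Raskutti [10] give error bounds for a multi-class version. The idea that a level can be weakly identified through curvature comes from this literature. Here the weakly identified quantity is a function of the features shared by all classes, and we find its cost as the number of classes grows.

Combining a choice model with known aggregate moments is established in econometrics [11]. Our estimator without priors uses the standard technique of orthogonal moments with sample splitting [12].

## 3 Preliminaries

**Model.** An instance is $x=(1,z)$, where $z\sim P$ and the support of $P$ is a compact subset of $\mathbb R^q$ with nonempty interior. Class $j$ has a known scale $\alpha_j\in(0,\alpha_0]$ and an unknown parameter $\theta_j=(b_j,w_j)\in\mathbb R^{1+q}$. Its logit is $\log\alpha_j+\theta_j\cdot x$. Put

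$$a_j=\alpha_je^{\theta_j\cdot x},\qquad p_j=\frac{a_j}{1+a_j},\qquad Z=1-\prod_j(1-p_j).$$

Given $x$, the labels $y_j$ are independent Bernoulli$(p_j)$ variables conditioned on $y\neq0$. The observed label $\gamma$ is uniform on $\{j:y_j=1\}$. The learner receives $n$ independent copies of $(x,\gamma)$. Write

$$\eta_j(x)=\Pr(y_j=1\mid x)=p_j/Z,\qquad s_j(x)=\Pr(\gamma=j\mid x),\qquad \pi_j=\mathbb E\,\eta_j(x).$$

We assume $k:=\sum_j\alpha_j\ge1$ and set

$$\omega_j=\alpha_j/k,\qquad \bar\alpha^2=\sum_j\omega_j\alpha_j^2,\qquad\text{so that}\quad k/c\le\bar\alpha\le\alpha_0 .$$

For a family $F=(F_j)$ of numbers, vectors or functions of $x$, let $\|F\|^2=\sum_j\omega_j\mathbb E|F_j|^2$, with inner product $\langle\cdot,\cdot\rangle$. For $u\in\mathbb R^{1+q}$, the parameter $\theta+u$ has rows $\theta_j+u$.

**Parameter space.** The classes must differ from one another. If they were identical, $\gamma$ would be pure noise and the priors would reduce to one number. Fix $B>1$ and a probability measure $\nu$ whose support has nonempty interior and lies in $\{1/B<|w|<B\}$. Let $\nu_\theta$ put mass $\omega_j$ on $w_j$, and define

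$$\Theta=\{\theta:\ |b_j|\le1\text{ and }1/B\le|w_j|\le B\text{ for all }j,\quad W_1(\nu_\theta,\nu)\le r\},$$

where $W_1$ is the Wasserstein distance. We fix first $r$ and then $\alpha_0$ as sufficiently small constants depending on $(P,B,\nu)$. Slopes drawn independently from $\nu$ meet these conditions with high probability (Appendix A.4).

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $(P,B,\nu)$. In particular, they do not depend on $n$, $c$ or the $\alpha_j$.

**Risk.** The loss is $\|\hat\theta-\theta\|^2$. By Lemma A.2, $\pi_j\asymp\alpha_j$, so the expected number of positives is of order $k$. The same lemma shows that the loss is equivalent to the fully supervised excess log-loss divided by $k$.

The learner may also receive a vector $\hat\pi$ with relative error $\|(\hat\pi-\pi)/\alpha\|\le\zeta$, where division is coordinatewise. Define

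$$\mathfrak M(n,\zeta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \hat\pi}\ \mathbb E\|\hat\theta-\theta\|^2 ,$$

where estimators may use $P$. The case $\zeta=0$ means exact priors, and $\zeta=\infty$ means none.

## 4 The Proposed Method

### 4.1 The SPAN Algorithm

The method, Softmax with Prior ANchoring (SPAN), rests on the following description of the observed label. It holds for arbitrary logits, linear or not.

**Lemma 4.1.** *There are functions $\Psi_j\in[-a_j,0]$ of the logits such that*

$$s_j=\frac{a_je^{\Psi_j}}{\sum_ia_ie^{\Psi_i}}.$$

*If $\tau$ is added to every logit, then $|\partial_\tau\Psi_j|\le2p_j$. Hence the Fisher information that $\gamma$ carries about $\tau$ is at most $4\sum_js_jp_j^2$.*

The proof is in Appendix A.1. In our model $\sum_js_jp_j^2\asymp\bar\alpha^2$, which is the source of the cubes in the abstract. The lemma suggests learning the differences between logits from the sample and their common part from the priors.

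> **Algorithm 1 (SPAN)**
>
> 1. Let $\tilde\theta$ minimize the softmax cross-entropy of the observed labels, with logits $\log\alpha_j+\theta_j\cdot x$, over $\max_j|\theta_j|\le2B$.
> 2. Put $\hat M_j(\theta')=\frac1{n\alpha_j}\sum_i\eta_j(x_i;\theta')$. Let $\hat u$ minimize $\|\hat M(\tilde\theta+u)-\hat\pi/\alpha\|$ over an $n^{-1/2}$-net of $\{|u|\le4B\}$.
> 3. Output $\hat\theta=\tilde\theta+\hat u$.

Step 1 is convex, and Step 2 searches in dimension $q+1$ regardless of $c$. Neither step uses $P$.

**Theorem 4.2.** *For every $\theta\in\Theta$, SPAN satisfies*

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\frac cn+\bar\alpha^2+\zeta^2 .$$

The proof is in Appendix A.3.

### 4.2 Minimax Estimation Error

**Theorem 4.3.** *Let $n\ge1/\min_j\omega_j$. For every $\zeta\in[0,\infty]$,*

$$\frac cn+\min\Big\{1,\ \zeta^2,\ \frac1{n\bar\alpha^2}\Big\}\ \lesssim\ \mathfrak M(n,\zeta)\ \lesssim\ \frac cn+\min\Big\{1,\ \zeta^2,\ \frac{1+c^2/n}{n\bar\alpha^2}\Big\}.$$

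*If also $n\ge c^2$, the bounds match, and for the priors $\pi$ of any $\theta\in\Theta$,*

$$\frac{\mathfrak M(n,\infty)}{\mathfrak M(n,0)}\ \asymp\ 1+\frac{\sum_j\pi_j}{c\sum_j\pi_j^3}.\tag{1}$$

The proof is in Appendices A.4 and A.5.

The condition $n\ge c^2$ is not needed for the bounds to match when $\zeta=0$ or $\bar\alpha\lesssim1/c$. With exact priors, SPAN is therefore optimal for $1/\min_j\omega_j\le n\le c/\bar\alpha^2$. For $n\ge c^2$, inexact priors improve the rate only if $\zeta^2\ll1/(n\bar\alpha^2)$, and they are as good as exact ones once $\zeta^2\lesssim c/n$.

## 5 Further Analysis

### 5.1 Effect of Class Imbalance

For fixed $c$ and $\sum_j\pi_j$, convexity shows that the right side of (1) is largest for equal priors. It is then of order $1+c/k^2$. So for balanced classes, the priors improve the rate exactly when $k\ll\sqrt c$. If moreover $k\asymp1$, a small error $\varepsilon$ requires $\Theta(c/\varepsilon)$ examples with priors and $\Theta(c^2/\varepsilon)$ without.

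For long tails, take $\alpha_j\propto j^{-\beta}$ with $k=1$, fixed $\beta$, and $c\to\infty$.

| Tail exponent | Order of the gain (1) |
|---|---|
| $0\le\beta<1/3$ | $c$ |
| $1/3<\beta<2/3$ | $c^{2-3\beta}$ |
| $2/3\le\beta<1$ | $1$ |

Frequent classes expose the curvature of the sigmoid. The sample then reveals the common shift without help.

### 5.2 Coarser Information and Class-Prior Prediction

**Theorem 5.1.** *Let $n\ge1/\min_j\omega_j$.*

*(a) Let $\Gamma:\Theta\to\mathbb R^q$ be continuous. Every estimator that receives the sample and the exact value of $\Gamma(\theta)$ has worst-case risk $\gtrsim\min\{1,1/(n\bar\alpha^2)\}$.*

*(b) For $n\ge c^2$, the minimax value of $\mathbb E\|(\hat\pi-\pi)/\alpha\|^2$ over estimators $\hat\pi$ that use only the sample is $\asymp c/n+1/(n\bar\alpha^2)$.*

The proof is in Appendix A.6. Part (a) covers the expected number of positives used in [1], and also any $q$ of the priors. By part (b), estimating the priors is as hard as learning the whole classifier.

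The top-bin estimator does not attain the rate in (b). Since $s_j\asymp\omega_j$, its population ratio $\Pr(x\in V)/\Pr(x\in V\mid\gamma=j)$ is of order one for every bin $V$, whereas $\pi_j\asymp\alpha_j$. The model has no nearly pure bin, so the bias term in the guarantee of [2] does not vanish.

## 6 Conclusion

In this model, class-priors help by fixing a shift common to all logits, and Eq. (1) gives their value. The results assume linear logits in fixed dimension, uniform annotation, and labels that are rare at every instance and conditionally independent apart from the constraint $y\ne0$. They do not cover confidently predictable labels. Some constants come from compactness arguments and are not explicit. For $n<c^2$, we have not determined whether the factor $1+c^2/n$ in Theorem 4.3 can always be removed.

## References

[1] E. Cole, O. Mac Aodha, T. Lorieul, P. Perona, D. Morris, N. Jojic. Multi-label learning from single positive labels. CVPR 2021.

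[2] B. Liu, N. Xu, J. Wang, X. Geng. Can class-priors help single-positive multi-label learning? arXiv:2309.13886.

[3] N. Xu, C. Qiao, J. Lv, X. Geng, M.-L. Zhang. One positive label is sufficient: single-positive multi-label learning with label enhancement. NeurIPS 2022.

[4] S. Garg, Y. Wu, A. Smola, S. Balakrishnan, Z. Lipton. Mixture proportion estimation and PU learning: a modern approach. NeurIPS 2021.

[5] L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029.

[6] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133.

[7] G. Ward, T. Hastie, S. Barry, J. Elith, J. Leathwick. Presence-only data and the EM algorithm. Biometrics, 2009.

[8] S. Phillips, J. Elith. On estimating probability of presence from use–availability or presence–background data. Ecology, 2013.

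[9] W. Fithian, T. Hastie. Finite-sample equivalence in statistical models for presence-only data. Annals of Applied Statistics, 2013.

[10] L. Zheng, G. Raskutti. High-dimensional multi-class classification with presence-only data. arXiv:2304.09305.

[11] G. Imbens, T. Lancaster. Combining micro and macro data in microeconometric models. Review of Economic Studies, 1994.

[12] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.

[13] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

## A Appendix

### A.1 Proof of Lemma 4.1

For $t\in[0,1]$, let $G(t)=\prod_i(1-p_it)$ and $G_j(t)=G(t)/(1-p_jt)$. Put

$$I=\int_0^1G,\qquad I_j=\int_0^1G_j,\qquad J_j=\int_0^1tG_j(t)\,dt,\qquad\text{so that}\quad I=I_j-p_jJ_j .$$

Let $\mathbb E_0$ denote expectation for independent labels, without conditioning, and let $|y|=\sum_iy_i$. Since $G(t)=\mathbb E_0(1-t)^{|y|}$, we have $I=\mathbb E_0[1/(1+|y|)]$. The same holds for $I_j$ with label $j$ omitted. Hence

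$$s_j=\frac{p_jI_j}Z=\frac IZ\,a_je^{\Psi_j},\qquad e^{\Psi_j}:=\frac{(1-p_j)I_j}{I}=\mathbb E_\mu\chi_j(t).\tag{2}$$

Here $\mu$ has density $G/I$ on $[0,1]$, and $\chi_j(t)=1/(1+a_j(1-t))\in[1-p_j,1]$. This gives the formula for $s_j$ and the range of $\Psi_j$.

Adding $\tau$ to all logits tilts $\mathbb E_0$ by $e^{\tau|y|}$. Thus

$$\partial_\tau I=\mathrm{Cov}_0\Big(\frac1{1+|y|},|y|\Big)=1-I-I\sum_ip_i,$$

and likewise for $I_j$ with the sum over $i\ne j$. Since $\partial_\tau\log(1-p_j)=-p_j$,

$$\partial_\tau\Psi_j=\frac1{I_j}-\frac1I=-\frac{p_jJ_j}{I\,I_j}.\tag{3}$$

For $t+t'\le1$ we have $G_j(t+t')\le G_j(t)G_j(t')$. Integrating over this triangle gives $J_j\le I_j^2$. As $G_j$ is decreasing, $J_j\le I_j/2$, so $I\ge I_j/2$. Therefore $|\partial_\tau\Psi_j|\le2p_j$. The Fisher information equals the variance of $\partial_\tau\Psi_\gamma$, which gives the last claim. ∎

### A.2 Auxiliary Lemmas

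All parameters below lie in $\mathcal B=\{\max_j|\theta_j|\le10B\}$, and pointwise bounds are for $x$ in the support. There $a_j\asymp p_j\asymp\alpha_j$ and $S_j:=s_j/\omega_j\asymp1$. Also $\mathbb Exx^\top\succ0$. Hidden constants do not depend on $\alpha_0$, so a term $O(\alpha_0)X$ in an upper bound for $X$ can be absorbed into the left side.

We decompose differences of parameters as

$$\theta'-\theta=u+\Delta,\qquad u\in\mathbb R^{1+q},\quad\sum_j\omega_j\Delta_j=0 .$$

Then $\|\theta'-\theta\|^2=|u|^2+\|\Delta\|^2$. Let $A=\sum_ja_j$ and

$$R(A)=\frac{\int_0^1te^{-At}dt}{\big(\int_0^1e^{-At}dt\big)^2}=\frac{1-(1+A)e^{-A}}{(1-e^{-A})^2}.$$

The function $R$ is positive and analytic on $(0,\infty)$, with limits $1/2$ and $1$ at the two ends. Also $AR'(A)\to0$ at both ends. So $R\asymp1$, and $R$ is Lipschitz as a function of $\log A$.

**Lemma A.1.** *On $\mathcal B$,*

$$|\Psi_j(\theta')-\Psi_j(\theta)|\lesssim\alpha_j\big(|\theta_j'-\theta_j|+\|\theta'-\theta\|\big),\qquad\partial_\tau\Psi_j=-a_jR(A)\,(1+O(\alpha_0)).$$

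*Proof.* Differentiate (2) along a direction $h\in\mathbb R^c$ of the logits. We have $|\partial_h\log\chi_j|\le a_j|h_j|$ and $|\partial_h\log G(t)|\le t\sum_ip_i|h_i|$. Also $-G'\ge G\sum_ip_i$, so integration by parts gives $\mathbb E_\mu t\le1/\sum_ip_i$. Now

$$\partial_he^{\Psi_j}=\mathbb E_\mu\partial_h\chi_j+\mathrm{Cov}_\mu(\chi_j,\partial_h\log G).$$

Since $\chi_j\in[1-p_j,1]$, this yields

$$|\partial_h\Psi_j|\le a_j\Big(|h_j|+\frac{\sum_ip_i|h_i|}{\sum_ip_i}\Big).$$

Integrating along a segment proves the first claim.

For the second, let $A'=\sum_ip_i=A(1-O(\alpha_0))$. Then $e^{-At}\le G(t)\le e^{-A't}$ and $G_j=G\,(1+O(\alpha_0))$. For $l\in\{0,1\}$, a change of variable gives

$$\int_0^1t^le^{-A't}dt\le(A/A')^{l+1}\int_0^1t^le^{-At}dt .$$

So $J_j/(II_j)=R(A)(1+O(\alpha_0))$, and (3) applies. ∎

**Lemma A.2.** *Let $H=\mathrm{Cov}(y\mid x)$, which is the Jacobian of $\eta$ with respect to the logits. Let $D=1-\frac{1-Z}Z\sum_ip_i$. On $\mathcal B$:*

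1. *$Z\asymp D\asymp1$ and $\eta_j\asymp\alpha_j$.*
2. *$H$ has negative off-diagonal entries and row sums $\eta_j(D-p_j)\asymp\alpha_j$. Moreover $h^\top Hh\asymp\sum_j\alpha_jh_j^2$.*
3. *$|\eta_j(\theta')-\eta_j(\theta)|\lesssim\alpha_j(|\theta_j'-\theta_j|+\|\theta'-\theta\|)$.*
4. *The excess log-loss of $\theta'$ on $(x,y)$ drawn under $\theta$ is $\asymp k\|\theta'-\theta\|^2$.*

*Proof.* Claim 1 follows from $1-Z\le e^{-\sum_ip_i}$ and $\sum_ip_i\gtrsim1$. Direct computation gives

$$H=\frac{\mathrm{diag}(p_j(1-p_j))}Z-\frac{1-Z}{Z^2}\,pp^\top .$$

This yields the signs, the row sums and the upper bound on $h^\top Hh$. Together with $D\ge0$, it also yields claim 3. A symmetric matrix with nonpositive off-diagonal entries is a graph Laplacian plus the diagonal matrix of its row sums. This gives the lower bound on $h^\top Hh$. Claim 4 follows because $H$ is the Hessian of the log-loss in the logits. ∎

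Define $m_j(\theta)=\mathbb E[S_j(x)\,x]$ and $M_j(\theta)=\pi_j(\theta)/\alpha_j$. By Lemma A.2, $M$ and $\hat M$ are $O(1)$-Lipschitz in $\|\cdot\|$.

**Lemma A.3.** *Let $\theta,\theta'\in\mathcal B$, $\ell_j=\log(s_j'/s_j)$ and $\delta=m(\theta')-m(\theta)$. The Kullback–Leibler divergence between the two laws of $(x,\gamma)$ is $\lesssim\|\Delta\|^2+\bar\alpha^2|u|^2$. Moreover,*

$$|\Delta_j|+\sup_x|\ell_j|\lesssim|\delta_j|+\|\delta\|+(\alpha_j+\bar\alpha)|u| .\tag{4}$$

*Proof.* By Lemma 4.1,

$$\ell_j=\Delta_j\cdot x+\psi_j(x)+N(x),\tag{5}$$

where $\psi=\Psi(\theta')-\Psi(\theta)$ and $N=-\log\sum_is_ie^{\Delta_i\cdot x+\psi_i}$. Lemma A.1 gives

$$|\psi_j|\lesssim\alpha_j(|\Delta_j|+\|\Delta\|+|u|),\qquad\|\psi\|\lesssim\alpha_0\|\Delta\|+\bar\alpha|u|,\qquad|N|\lesssim\|\Delta\|+\bar\alpha|u| .$$

Since $\ell$ is bounded, $\mathrm{KL}\le\chi^2\lesssim\|\ell\|^2$. This proves the first claim.

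Subtracting the $\omega$-average over $j$ is a contraction that removes $N$ and fixes $\Delta_j\cdot x$. Hence $\|\Delta\|\lesssim\|\ell\|+\|\psi\|$. Since $\langle S'-S,N\rangle=0$,

$$\|\ell\|^2\lesssim\langle S'-S,\ell\rangle\lesssim\|\Delta\|\|\delta\|+\|\ell\|\|\psi\| .$$

These two inequalities imply $\|\Delta\|\lesssim\|\delta\|+\|\psi\|$. After absorption, $\|\Delta\|\lesssim\|\delta\|+\bar\alpha|u|$.

Now fix $j$, and put $e_j=\sup_x|\psi_j+N|$ and $\lambda_j^2=\mathbb E\ell_j^2$. In the same way,

$$|\Delta_j|\lesssim\lambda_j+e_j,\qquad\lambda_j^2\lesssim\mathbb E[(S'_j-S_j)\ell_j]\lesssim|\Delta_j||\delta_j|+\lambda_je_j .$$

So $|\Delta_j|\lesssim|\delta_j|+e_j$. Substituting the bounds on $\psi_j$, $N$ and $\|\Delta\|$, and absorbing $\alpha_j|\Delta_j|$, bounds $|\Delta_j|$ as in (4). The bound on $\ell_j$ then follows from (5). ∎

The next two lemmas show that a common shift $u$ moves the priors by order $|u|$, and leaves a trace of order $\bar\alpha|u|$ in the sample.

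**Lemma A.4.** *For $\theta\in\Theta$ and $|u|\le8B$, we have $\|M(\theta+u)-M(\theta)\|\gtrsim|u|$.*

*Proof.* Let $u\ne0$. The row sums in Lemma A.2 equal $a_jD/Z+O(\alpha_0\alpha_j)$. Integrating along $\theta+tu$ gives

$$M_j(\theta+u)-M_j(\theta)=|u|\big(e^{b_j}\Lambda_\varphi(w_j)+O(\alpha_0)\big),$$

where

$$\Lambda_\varphi(w)=\mathbb E[e^{w\cdot z}\varphi(x)],\qquad\varphi(x)=\frac{u\cdot x}{|u|}\int_0^1e^{tu\cdot x}\,\frac DZ\Big|_{\theta+tu}dt .$$

The last integral is $\asymp1$, so $\mathbb E[\varphi\,x]\cdot u/|u|\gtrsim1$. Thus, for a constant $C$, the function $\varphi$ belongs to

$$\mathcal C=\{\varphi:\ |\varphi|\le C,\ |\mathbb E[\varphi\,x]|\ge1/C\},$$

which is weakly compact in $L^2(P)$.

For $\varphi\in\mathcal C$, the function $\Lambda_\varphi$ is analytic. It is nonzero because $(\Lambda_\varphi(0),\nabla\Lambda_\varphi(0))=\mathbb E[\varphi\,x]$. The support of $\nu$ has interior, so $\int\Lambda_\varphi^2\,d\nu>0$. By dominated convergence, this integral is weakly sequentially continuous on $\mathcal C$. It therefore has a positive minimum.

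The functions $\Lambda_\varphi^2$ are uniformly Lipschitz on $\{|w|\le B\}$. For small $r$ we get $\sum_j\omega_j\Lambda_\varphi(w_j)^2\gtrsim1$. Taking $\alpha_0$ small finishes the proof. ∎

Let $\mathcal Q$ act on families $F_j(x)$ by subtracting the $\omega$-average over $j$, and then subtracting from each component its $L^2(P)$ projection onto affine functions. The two operations commute. So $\mathcal Q$ is an orthogonal projection, and it annihilates every family of the form $\Delta_j\cdot x+N(x)$.

For $u\neq0$, with $A$ evaluated at $\theta$, define

$$\phi_{\theta,u}(x)=\frac{u\cdot x}{|u|}\int_0^1e^{tu\cdot x}R\big(A(x)e^{tu\cdot x}\big)\,dt,\qquad K_j=\frac{\alpha_j}{\bar\alpha}\,e^{\theta_j\cdot x}\phi_{\theta,u}(x).$$

**Lemma A.5.** *For $\theta\in\Theta$ and $0<|u|\le4B$,*

$$\big\|\Psi(\theta+u)-\Psi(\theta)+\bar\alpha|u|K\big\|\lesssim\alpha_0\bar\alpha|u|,\qquad\|\mathcal QK\|\gtrsim1 .$$

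*Proof.* The first bound follows by integrating the second formula of Lemma A.1 along $\theta+tu$.

For the second, let $\mathrm{dist}$ denote the $L^2(P)$ distance to the affine functions. Then

$$\|\mathcal QK\|^2=\tfrac12\sum_{i,j}\omega_i\omega_j\,\mathrm{dist}(K_i-K_j)^2 .$$

Put $3\rho=\inf_w\int|w'-w|\,d\nu(w')>0$ and take $r\le\rho$. For every $i$ we have $\sum_j\omega_j|w_j-w_i|\ge2\rho$. So the classes $j$ with $|w_j-w_i|\ge\rho$ have total weight at least $\rho/(2B)$. As $\sum_i\omega_i\alpha_i^2=\bar\alpha^2$, it suffices to show

$$\mathrm{dist}(K_i-K_j)\gtrsim\max(\alpha_i,\alpha_j)/\bar\alpha\qquad\text{whenever }|w_i-w_j|\ge\rho .$$

Suppose this fails along a sequence of models, shifts and pairs, ordered so that $\alpha_i\ge\alpha_j$. Pass to a subsequence along which:

- $\theta_i$, $\theta_j$ and $u$ converge;
- $u/|u|\to u^\circ$, $\alpha_j/\alpha_i\to\beta\in[0,1]$ and $k\to k_\infty\in[1,\infty]$;
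- the $\omega$-weighted distribution of the rows of $\theta$ converges weakly to some $\mu_\infty$.

Set $A_\infty(x)=k_\infty\int e^{\vartheta\cdot x}d\mu_\infty(\vartheta)$ and $R(\infty)=1$. By dominated convergence,

$$F(z)=\big(e^{\theta_i\cdot x}-\beta e^{\theta_j\cdot x}\big)\,(u^\circ\cdot x)\int_0^1e^{tu\cdot x}R\big(A_\infty(x)e^{tu\cdot x}\big)\,dt$$

is affine on the support of $P$. It is real-analytic on $\mathbb R^q$, so it is affine everywhere.

We have $w_i\ne0$ and $w_i\ne w_j$. Choose $z_0$ such that $w_i\cdot z_0>0$, $(w_i-w_j)\cdot z_0\neq0$, and $u^\circ\cdot(1,\tau z_0)$ is not identically zero in $\tau$. Let $z=\tau z_0$ with $\tau\to\infty$. The first factor of $F$ grows exponentially in absolute value, and the second is bounded away from zero. The third is at least a constant times $1/\tau$, because $R\gtrsim1$. So $F$ is not affine, a contradiction. ∎

### A.3 Proof of Theorem 4.2

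Write $\tilde\theta-\theta=\tilde u+\tilde\Delta$, and let $\mathcal L$ be the empirical softmax loss. Its second derivative in this direction is the sample average of the variance of $\tilde\Delta_j\cdot x_i$, with $j$ drawn from the softmax. The softmax weights are $\asymp\omega_j$. So the second derivative is $\gtrsim\|\tilde\Delta\|^2$ on the event

$$\tfrac1n\textstyle\sum_ix_ix_i^\top\succeq\frac12\mathbb Exx^\top .$$

By Chebyshev's inequality, this event fails with probability $O(1/n)$.

The rows of $\nabla\mathcal L$ sum to zero, and $\mathcal L(\tilde\theta)\le\mathcal L(\theta)$. On the event, Taylor's formula and Cauchy–Schwarz give

$$\|\tilde\Delta\|^2\lesssim\sum_j\frac{|\nabla_j\mathcal L(\theta)|^2}{\omega_j},\qquad\nabla_j\mathcal L(\theta)=\frac1n\sum_i\Big(\frac{a_j(x_i)}{A(x_i)}-\mathbf 1\{\gamma_i=j\}\Big)x_i .$$

This gradient has variance $O(\omega_j/n)$. By Lemma 4.1, its mean is $O(\omega_j(\alpha_j+\bar\alpha))$. Since $\tilde\Delta$ is always bounded, $\mathbb E\|\tilde\Delta\|^2\lesssim c/n+\bar\alpha^2$.

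Let $\xi=\sup_{|u|\le8B}\|\hat M(\theta+u)-M(\theta+u)\|$. Hoeffding's inequality, with a union bound over $j$ and over an $n^{-1/2}$-net, gives $\mathbb E\xi^2\lesssim\log(cn)/n$. This is $O(c/n)$ if $n\le c^3$. Otherwise it is $O(c^{-2})$, which is $O(\bar\alpha^2)$.

For every $|u|\le4B$,

$$\|\hat M(\tilde\theta+u)-M(\theta+\tilde u+u)\|\lesssim\|\tilde\Delta\|+\xi .$$

Compare $\hat u$ with the net point nearest to $-\tilde u$, and apply Lemma A.4:

$$|\tilde u+\hat u|\lesssim\|M(\theta+\tilde u+\hat u)-M(\theta)\|\lesssim\|\tilde\Delta\|+\xi+\zeta+n^{-1/2}.$$

Since $\hat\theta-\theta=(\tilde u+\hat u)+\tilde\Delta$, the theorem follows. ∎

### A.4 Proof of Theorem 4.3: Lower Bound

We use Assouad's lemma in the following form [13, Chapter 2]. Suppose sample laws are indexed by $\sigma\in\{\pm1\}^d$, and laws whose indices differ in one coordinate have KL divergence at most $1/2$. Then, for uniform $\sigma$, any estimator errs in each coordinate with probability at least $1/4$. The case $d=1$ is the two-point bound. Below, $\kappa>0$ is a sufficiently small constant.

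**A base point.** Draw the $w_j^0$ independently from $\nu$. Partition the support of $\nu$ into finitely many cells of diameter at most $r/4$. The $\omega$-weighted mass of each cell is unbiased, with variance at most $\sum_j\omega_j^2\le\alpha_0$. Put $\theta^0=(0,w^0)$. Then $W_1(\nu_{\theta^0},\nu)\le r/2$ with probability tending to one as $\alpha_0\to0$.

Fix such a draw and let $\pi^0=\pi(\theta^0)$. For a small constant $r_1>0$, the set $\Theta$ contains all $(b,w)$ with $b\in[-1,1]^c$ and $\max_j|w_j-w_j^0|\le r_1$.

**The common shift.** Consider $\theta^0\pm u$ with

$$|u|=\kappa\min\{1,\ \zeta,\ (n\bar\alpha^2)^{-1/2}\}.$$

As $M$ is Lipschitz, $\hat\pi=\pi^0$ is admissible for both parameters. By Lemma A.3, the divergence between the sample laws is $O(n\bar\alpha^2|u|^2)$, which is at most $1/2$. Hence $\mathfrak M(n,\zeta)\gtrsim|u|^2$.

**The term $c/n$.** We construct a family whose members all have exactly the priors $\pi^0$. Let $\max_j|w_j-w^0_j|\le r_1$ and $b\in[-1,1]^c$. By Lemma A.2, $\pi_j$ decreases in $b_i$ for $i\neq j$, and it increases at rate $\asymp\alpha_j$ along $\mathbf 1=(1,\dots,1)$. So if $b_j=1$ and $r_1$ is small,

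$$\pi_j(b,w)\ge\pi_j(\mathbf 1,w)\ge\pi_j(0,w)+\alpha_j/C\ge\pi_j^0+(1/C-Cr_1)\alpha_j>\pi_j^0 .$$

Symmetrically, $\pi_j(b,w)<\pi_j^0$ if $b_j=-1$.

The Poincaré–Miranda theorem states that a continuous map $[-1,1]^c\to\mathbb R^c$ has a zero if, for every $j$, its $j$-th coordinate is positive on the face $b_j=1$ and negative on the face $b_j=-1$. So there is $b(w)\in[-1,1]^c$ with $\pi(b(w),w)=\pi^0$.

The bound on $h^\top Hh$ gives $\langle b-b',M(b,w)-M(b',w)\rangle\gtrsim\|b-b'\|^2$. Therefore

$$\|b-b'\|\lesssim\|M(b,w)-M(b',w)\| .\tag{6}$$

For $b=b(w)$ and $b'=b(w')$, the right side equals $\|M(b',w')-M(b',w)\|$. Thus $\|b(w)-b(w')\|\lesssim\|w-w'\|$.

Let $w^\sigma_j$ be $w^0_j$ with $\kappa\sigma_j(n\omega_j)^{-1/2}$ added to its first coordinate, and let $\theta^\sigma=(b(w^\sigma),w^\sigma)$. These parameters lie in $\Theta$ because $n\omega_j\ge1$. Neighbors are at squared distance $O(\kappa^2/n)$, so by Lemma A.3 their sample laws have divergence at most $1/2$. Assouad's lemma gives

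$$\mathfrak M(n,\zeta)\ge\mathfrak M(n,0)\gtrsim\sum_j\omega_j\frac1{n\omega_j}=\frac cn .\qquad∎$$

### A.5 Proof of Theorem 4.3: Upper Bound

Any fixed element of $\Theta$ has loss $O(1)$. We give one estimator for each of the other two entries of the minimum. All minimizations are of continuous functions over the compact set $\Theta$.

Put $v_j=1+\alpha_j/\bar\alpha$ and $\|F\|_*=\|(v_jF_j)_j\|$. Chebyshev's sum inequality gives $\sum_j\alpha_j^2\le c\bar\alpha^2$. Therefore

$$\|v\|\le2,\qquad\sum_jv_j^2\le4c,\qquad\bar\alpha v_j\le2\alpha_0 .\tag{7}$$

Split the sample into two halves. On the first half, let $\hat m_j$ be the average of $\mathbf 1\{\gamma=j\}\,x/\omega_j$, and set

$$\mathcal E(\theta')=\|m(\theta')-\hat m\|_* .$$

The estimate $\hat m_j$ is unbiased. As $n\omega_j\ge1$, it satisfies $\mathbb E|\hat m_j-m_j(\theta)|^4\lesssim(n\omega_j)^{-2}$. By Minkowski's inequality and (7),

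$$\big(\mathbb E\,\mathcal E(\theta)^4\big)^{1/2}\lesssim\sum_jv_j^2/n\lesssim c/n .\tag{8}$$

**With priors.** Let $\hat\theta$ minimize $\mathcal E(\theta')+\|M(\theta')-\hat\pi/\alpha\|$. Write $\hat\theta-\theta=u+\Delta$ and $\epsilon=\mathcal E(\theta)+\zeta$. Both $\|m(\hat\theta)-m(\theta)\|$ and $\|M(\hat\theta)-M(\theta)\|$ are at most $2\epsilon$.

By (4), $\|\Delta\|\lesssim\epsilon+\bar\alpha|u|$. By Lemma A.4 and the Lipschitz property of $M$, $|u|\lesssim\epsilon+\|\Delta\|$. After absorption, $\|\hat\theta-\theta\|\lesssim\epsilon$. By (8), the risk is $O(c/n+\zeta^2)$.

**Without priors.** We first define the estimator, then bound its error in three steps.

*Construction.* Let $\tilde\theta$ minimize $\mathcal E$, and let $\tilde S=S(\tilde\theta)$. Consider the functions

$$e^{-u'\cdot x}\phi_{\theta',u}(x),\qquad\theta'\in\Theta,\quad0<|u|\le4B,\quad|u'|\le4B .$$

They are $O(1)$-bounded and $O(1)$-Lipschitz on the support, because $\log A$ is $B$-Lipschitz and $R$ is Lipschitz in $\log A$. For a small constant $\epsilon_0$, the Arzelà–Ascoli theorem gives an $\epsilon_0$-net $\phi_1,\dots,\phi_L$ of these functions in the supremum norm, with $L=O(1)$. Set

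$$f^l=\mathcal Q\Big[\Big(\frac{\alpha_j}{\bar\alpha}e^{\tilde\theta_j\cdot x}\phi_l(x)\Big)_j\Big].$$

Projection onto affine functions is bounded in the supremum norm, so $|f_j^l|\lesssim v_j$.

Let $T_l(\theta')$ be the second-half average of $f^l_\gamma(x)/\tilde S_\gamma(x)$, minus its expectation $\langle f^l,S(\theta')/\tilde S\rangle$ under $\theta'$. Let $\hat\theta$ minimize

$$\mathcal E(\theta')+\sqrt c\,\max_l|T_l(\theta')| ,$$

and now let $\epsilon$ denote the value of this objective at the true $\theta$.

Given the first half, $T_l(\theta)$ is an average of independent centered terms. By (7), they have variance $O(1)$ and magnitude $O(\sqrt c)$. Since $n\ge c$,

$$\mathbb E\,T_l(\theta)^4\lesssim n^{-2}+cn^{-3}\lesssim n^{-2}.$$

With (8), this gives

$$\mathbb E\,\epsilon^4\lesssim(c/n)^2 .\tag{9}$$

*Step 1: differences between classes.* Write $\hat\theta-\theta=u+\Delta$ and $\tilde\theta-\theta=\tilde u+\tilde\Delta$. Let $\ell=\log(\hat s/s)$ and $\tilde\ell=\log(\tilde s/s)$. Both $m(\hat\theta)$ and $m(\tilde\theta)$ are within $2\epsilon$ of $m(\theta)$ in $\|\cdot\|_*$. By (4), there are numbers $d_j\ge0$ with $\|d\|_*\lesssim\epsilon$ such that

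$$|\Delta_j|+|\ell_j|\lesssim d_j+\bar\alpha v_j|u|,\qquad|\tilde\Delta_j|+|\tilde\ell_j|\lesssim d_j+\bar\alpha v_j .\tag{10}$$

By (7), it follows that $\|\Delta\|_*\lesssim\epsilon+\alpha_0|u|$ and $\|\tilde\Delta\|_*\lesssim\epsilon+\alpha_0$. We will show

$$|u|\lesssim\epsilon+\frac{\epsilon}{\sqrt c\,\bar\alpha}+\frac{\epsilon^2}{\bar\alpha}.\tag{11}$$

Since $|u|\le4B$, we may assume that $u\ne0$ and that $\epsilon$ is below a small constant.

*Step 2: one test function detects the shift.* Take $K$ from Lemma A.5. It can be written as

$$K_j=\frac{\alpha_j}{\bar\alpha}e^{\tilde\theta_j\cdot x}\,e^{-\tilde\Delta_j\cdot x}\,\big(e^{-\tilde u\cdot x}\phi_{\theta,u}\big).$$

So some $f=f^l$ satisfies $\|f-\mathcal QK\|\lesssim\epsilon_0+\|\tilde\Delta\|_*$. For small $\epsilon_0$, $\epsilon$ and $\alpha_0$, this distance is at most $\|\mathcal QK\|/2$. Hence $\langle f,K\rangle=\langle f,\mathcal QK\rangle\gtrsim1$.

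Since $f=\mathcal Qf$, Eq. (5) gives $\langle f,\ell\rangle=\langle f,\Psi(\hat\theta)-\Psi(\theta)\rangle$. By Lemma A.1, $\|\Psi(\hat\theta)-\Psi(\theta+u)\|\lesssim\bar\alpha\|\Delta\|_*$. Lemma A.5 then gives

$$\langle f,\ell\rangle=-\bar\alpha|u|\,\langle f,K\rangle+O(\bar\alpha\epsilon+\alpha_0\bar\alpha|u|).\tag{12}$$

*Step 3: the fitted moment is small.* By the choice of $\hat\theta$,

$$|\langle f,e^{-\tilde\ell}(e^\ell-1)\rangle|=|T_l(\hat\theta)-T_l(\theta)|\le2\epsilon/\sqrt c .$$

Pointwise, $|e^{-\tilde\ell}(e^\ell-1)-\ell|\lesssim|\ell|(|\ell|+|\tilde\ell|)$. By (10), replacing $e^{-\tilde\ell}(e^\ell-1)$ with $\ell$ changes the inner product by at most a constant times

$$\begin{aligned}\sum_j\omega_jv_j(d_j+\bar\alpha v_j|u|)(d_j+\bar\alpha v_j)&\lesssim\|d\|_*^2+\bar\alpha\|v\|\|d\|_*+\bar\alpha^2|u|\sum_j\omega_jv_j^3\\&\lesssim\epsilon^2+\bar\alpha\epsilon+\alpha_0\bar\alpha|u| ,\end{aligned}$$

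where the last step uses (7). Combining this with (12),

$$\bar\alpha|u|\lesssim\epsilon/\sqrt c+\epsilon^2+\bar\alpha\epsilon+\alpha_0\bar\alpha|u| .$$

Absorbing the last term proves (11). Finally, (9), (11) and $\|\Delta\|\lesssim\epsilon+|u|$ give

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\frac cn+\frac1{n\bar\alpha^2}+\frac{c^2}{n^2\bar\alpha^2}.$$

This is the stated upper bound. Eq. (1) follows because $\pi_j\asymp\alpha_j$, and because $n\bar\alpha^2\ge1$ when $n\ge c^2$. ∎

### A.6 Proof of Theorem 5.1

(a) Consider the sphere $|u|=\kappa\min\{1,(n\bar\alpha^2)^{-1/2}\}$ in $\mathbb R^{q+1}$. By the Borsuk–Ulam theorem, every continuous map from this sphere to $\mathbb R^q$ takes the same value at some pair of antipodal points. So $\Gamma(\theta^0+u)=\Gamma(\theta^0-u)$ for some $u$ on the sphere. The two-point argument of Appendix A.4 applies to this pair.

(b) For the upper bound, take the estimator $\hat\theta$ without priors from Appendix A.5. Output $\pi(\hat\theta)$ and use the Lipschitz property of $M$.

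For the lower bound, restrict to parameters $(b,w^0)$ with $b\in[-1,1]^c$. Given an estimator $\hat\pi$, choose $\hat b$ in this cube to minimize $\|M(\hat b,w^0)-\hat\pi/\alpha\|$. By (6),

$$\|\hat b-b\|\lesssim\|(\hat\pi-\pi)/\alpha\| .$$

It therefore suffices to bound the risk of estimating $b$. By Lemma A.3, the two points $b=\pm\kappa(n\bar\alpha^2)^{-1/2}\mathbf 1$ give risk $\gtrsim1/(n\bar\alpha^2)$. Assouad's lemma applied to $b_j=\kappa\sigma_j(n\omega_j)^{-1/2}$ gives risk $\gtrsim c/n$. ∎
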